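# ROBUST ESTIMATION: DOWNWEIGHTING AND THE BANACH–MAZUR DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most bounded influence estimators multiply the score of each observation by a nonnegative scalar weight. By Hampel's lemma, nothing is lost in this way when variance and influence are measured by the same Euclidean norm. In this article the loss is studied for an arbitrary norm on $R^m$, in the worst case over regular models with independent, identically distributed observations. Let $d$ be the Banach–Mazur distance from the norm to the Euclidean norm. In every model, downweighting increases the least gross-error sensitivity by a factor of at most $(d+1)/2$. Conversely, there is a normal linear regression model in which every downweighting estimator, however inefficient, loses a factor of at least $d/800$. For norms invariant under permutations and sign changes, the worst factor is asymptotic to $d/2$ as $d\to\infty$. When the variance must also be preserved, the exact factor is obtained for every norm and every weight matrix. Consequently, downweighting in a Banach space is optimal up to a constant in all models if and only if the space is isomorphic to a Hilbert space.

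*2020 Mathematics Subject Classification*: 62F35, 46B20, 46C15.

*Key words and phrases*: Banach–Mazur distance, Bounded influence, Generalized Huber function, Hampel's lemma, Robust regression.

## 1. Introduction

A basic result of robust statistics states that the influence function with the least variance under a given bound is obtained by shortening an affine function of the score whenever it is too long (Krasker 1980; Hampel et al. 1986, Chapters 2 and 4; Rieder 1994, Chapter 5). This result, Hampel's lemma, justifies the common practice of treating a suspicious observation by giving it a smaller weight.

Wei (2013) proved versions of the lemma for a generalized Huber function, in which the bound may depend on the data. In those results, the bound and the risk are given by the same quadratic form. He also defined the corresponding operator on normed spaces (Wei 2013, Section 2.6), but its optimality was not considered. The natural norm is often not Euclidean. For example, protection of each of $m$ regression coefficients calls for the maximum norm. The purpose of this article is to find out how much is then lost by downweighting.

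**Definition 1.1.** Let $(X,\|\cdot\|)$ be a real Banach space. A *model* consists of the distribution of one observation, a $p\times1$ score $s$ with mean zero and finite nonsingular covariance matrix, and a nonzero linear map $D:R^p\to X$, the derivative of the quantity to be estimated. The class of *influence functions* is
$$\Psi=\{\psi\in L^2(X):\ E\psi=0,\ E\psi s^t=D\}.$$
The *gross-error sensitivity* of $\psi$ is $\gamma(\psi)=\operatorname{ess\,sup}\|\psi\|$.

If a fraction $r/\sqrt n$ of the observations is contaminated, $r\gamma(\psi)/\sqrt n$ is the maximal asymptotic bias of an estimator with influence function $\psi$ (see Rieder 1994; Kohl et al. 2010).

**Definition 1.2.** A function $\psi\in\Psi$ is a *downweighting function* if
$$\psi=w\,(M_1s+M_0),$$
where $M_1:R^p\to X$ is linear, $M_0\in X$, and $w\ge0$ is any measurable scalar function of the observation.

The main example is the generalized Huber function $h_c(M_1s+M_0)$, where
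$$h_c(x)=x\min(1,c/\|x\|).$$
Clipping in any other norm, bounds depending on the observation, redescending weights, and outright rejection are also covered. In normal linear regression, the class contains the influence functions of the estimators of Mallows, Schweppe, Hampel–Krasker, and Krasker–Welsch types (see Krasker and Welsch 1982; Hampel et al. 1986, Chapter 6).

**Definition 1.3.** Let $\gamma^*$ be the infimum of $\gamma$ over $\Psi$, and let $\gamma^w$ be its infimum over the downweighting functions. The *price of downweighting* in $X$ is
$$\Lambda(X)=\sup\ \gamma^w/\gamma^*,$$
where the supremum is over all models.

The Banach–Mazur distance $d(X)$ from $X$ to a Hilbert space is the infimum of the numbers $\kappa$ for which some inner product norm satisfies $|x|\le\|x\|\le\kappa|x|$. The main result is that, for every Banach space,
$$\frac{d(X)}{800}\le\Lambda(X)\le\frac{d(X)+1}{2}.\tag{1.1}$$
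The upper bound is asymptotically sharp for symmetric norms. In particular, the price for the maximum norm on $R^m$ is $(1+o(1))\sqrt m/2$.

Coordinatewise clipping is known to solve certain problems posed coordinate by coordinate (see Rieder 1994, Section 5.5; Wei 2013, Corollary 2.7). Those results do not say how well the best scalar weight can do. Alqallaf et al. (2009) showed that standard robust estimators can fail when individual cells of the data are contaminated. Here the contamination model is the classical one.

In geometry, the closest results characterize inner product spaces of dimension at least three. They do so by the nonexpansiveness of $h_c$ (de Figueiredo and Karlovitz 1967), or by the presence of centers or medians in convex hulls (Klee 1960; Moran et al. 2025). These characterizations are isometric. The Lipschitz constant of $h_c$, for instance, never exceeds two, so it cannot measure $d(X)$. In this respect (1.1) is closer to the isomorphic characterization of Kwapień (1972).

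The main results are stated in Section 2 and applied to location and regression problems in Section 3. Their scope is discussed in Section 4. All proofs are collected in the last section.

## 2. The Price of Downweighting

In Sections 2.1–2.3, $X$ is $R^m$ with an arbitrary norm and $d=d(X)$.

### 2.1. Hampel's problem for an arbitrary norm

Let $W$ be a positive definite weight matrix. Write $\langle x,y\rangle=x^tWy$ and $|x|^2=\langle x,x\rangle$, and let the risk be $R(\psi)=E|\psi|^2$. Define
$$\omega(W)=\sup_{x,y\ne0}\frac{\langle x,y\rangle\,\|y\|}{\|x\|\,|y|^2},\qquad \kappa(W)=\sup_{|x|=|y|=1}\frac{\|y\|}{\|x\|}.$$
Thus $\omega(W)$ is the largest norm, as an operator on $X$, of an orthogonal projection of rank one. It is an analogue of the secant of the operator angle of Gustafson (1968). The first theorem shows that it is exactly the factor by which the bound in Hampel's lemma must be enlarged.

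**Theorem 2.1.** *Let $\omega=\omega(W)$.*

*(a) In every model and for every $c>\omega\gamma^*$, the class $\Psi$ contains a generalized Huber function $\hat\psi=h_c(M_1s+M_0)$. It satisfies*
$$R(\hat\psi)+R(\psi-\hat\psi)\le R(\psi)$$
*for all $\psi\in\Psi$ with $\gamma(\psi)\le c/\omega$.*

*(b) For every $0<\lambda<\omega$, there are a model and a bounded $\psi^*\in\Psi$ such that every downweighting function with $\gamma(\psi)\le\lambda\gamma(\psi^*)$ has $R(\psi)>R(\psi^*)$.*

*(c) The inequalities $\kappa(W)/2\le\omega\le[\kappa(W)+1]/2$ hold, and $\omega=1$ if and only if $\|\cdot\|$ is a multiple of $|\cdot|$.*

For $\omega=1$, part (a) is Hampel's lemma. By (b) and (c), this is the only case in which the lemma holds in all models. By (c), the infimum of $\omega(W)$ over all weight matrices lies between $d/2$ and $(d+1)/2$.

### 2.2. Downweighting without an efficiency requirement

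Theorem 2.1 (b) does not exclude that a small sensitivity could be recovered by accepting a larger variance. The next theorem shows that no loss of efficiency suffices. Consider estimation of $\beta\in X$ in the regression model
$$Y=x^t\beta+e.\tag{2.1}$$
The covariate $x$ is random and independent of $e$. The error $e$ has a known density $f$ with finite Fisher information. Write $\varrho=-f'(e)/f(e)$, and let $\mathcal I$ be the information matrix for $\beta$.

**Theorem 2.2.** *Suppose that the following conditions hold:*

*(i) $d\ge2$ and $0<\varepsilon\le1$;*

*(ii) $\chi=\chi(e)$ is bounded and $E\chi\varrho=1$.*

*Then there are a covariate distribution with all moments finite and a bounded $\psi^*\in\Psi$ such that*
$$\operatorname{Cov}(\psi^*)\preceq(1+4\varepsilon^2)\,E\chi^2\,E\varrho^2\;\mathcal I^{-1},$$
*while every downweighting function satisfies*
$$\gamma(\psi)\ge\frac{\varepsilon\,d}{800\,\sup|\chi|\;E|\varrho|}\;\gamma(\psi^*).$$

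Take $\varepsilon=1$ and $\chi=\operatorname{sign}(\varrho)/E|\varrho|$. Since $\Lambda(X)\ge1$ always, Theorems 2.1 and 2.2 give the following corollary.

**Corollary 2.1.** *The inequalities (1.1) hold for every norm on $R^m$. The upper bound holds with generalized Huber functions alone, and the lower bound holds with normal linear regression models alone.*

### 2.3. Symmetric norms

A norm on $R^m$ is called symmetric if it is invariant under permutations and sign changes of the coordinates.

**Theorem 2.3.** *For every $\eta<1/2$ there is an $m_0$ such that $\Lambda(X)\ge\eta\,d(X)$ for every symmetric norm on $R^m$ with $m\ge m_0$. Consequently,*
$$\Lambda(X)/d(X)\longrightarrow 1/2$$
*along every sequence of symmetric norms with $d(X)\to\infty$.*

For the $\ell_q$ norm with fixed $q\ne2$, $1\le q\le\infty$, the price is therefore $(1/2+o(1))\,m^{|1/2-1/q|}$.

### 2.4. The Huber operator in Banach spaces

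**Corollary 2.2.** *The inequalities (1.1) hold for every Banach space $X$. In particular, $\Lambda(X)<\infty$ if and only if $X$ is isomorphic to a Hilbert space.*

Hence the loss is unbounded in $C[0,1]$ and in $L^q[0,1]$ for $q\neq2$, whatever nonnegative bound function and standardizing operator are used in the Huber operator.

## 3. Applications

### 3.1. Robust location estimation

Let the observation have density $f(y-\beta)$ on $R^m$, where $f$ is known and $\beta\in X$ is to be estimated. The full order of the loss occurs already for log-concave densities. For normal densities the loss is at most logarithmic.

**Corollary 3.1.** *(a) For every norm on $R^m$, there is a log-concave density with finite Fisher information for which $\gamma^w\ge d\,\gamma^*/800$.*

*(b) For every nondegenerate normal density, $\gamma^w\le C\log(1+d)\,\gamma^*$, where $C$ is an absolute constant.*

Good behavior at the multivariate normal distribution is thus a poor guide to the behavior of downweighting in general.

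### 3.2. Robust regression

Let the errors in (2.1) be normal. In Theorem 2.2, take for $\chi$ a multiple of Huber's function with efficiency 96%, and take $\varepsilon=1/20$. Then $\psi^*$ has efficiency at least 95% for every linear contrast. Nevertheless, the sensitivity of every downweighting estimator is at least an absolute constant times $d\,\gamma(\psi^*)$.

For the maximum norm and $W=I$,
$$\omega(I)=\sup_{y\neq0}\frac{\|y\|_\infty\|y\|_1}{|y|^2}=\frac{1+\sqrt m}{2}.$$
The upper bound comes from Theorem 2.1 (c), and equality holds at $y=(1+\sqrt m,1,\dots,1)^t$.

For this norm, the example used to prove Theorem 2.3 has a simple description. Up to scaling and a small perturbation, the covariates are independent signs, and one randomly chosen covariate of each observation is shifted by $\pm\sqrt m$. Every observation is then informative about all coefficients but has high leverage for one of them. A scalar weight cannot remove the leverage and keep the information.

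### 3.3. Different matrices for the risk and the bound

Suppose that $\|x\|^2=x^tU^tUx$, and let $\kappa^2$ be the ratio of the extreme eigenvalues of $W^{-1}U^tU$. The Kantorovich inequality and its equality case give
$$\omega(W)=\frac{\kappa+\kappa^{-1}}2 .$$
By Theorem 2.1, this is the exact cost of dropping the assumption $W=U^tU$ of Wei (2013).

## 4. Discussions

For a general norm, the proper replacement for $h_c$ is the map to the $|\cdot|$-nearest point of the ball $\{\|x\|\le c\}$. If this map, applied to an affine function of the score, gives a member of $\Psi$, the usual completion of the square shows that this member has the least risk under the bound $c$. The nearest point map changes the direction of the score as well as its length. The results above measure what is lost when only the length may be changed.

The results concern influence functions and a single nonnegative weight. They do not cover estimators that use different weights for different coordinates, or estimators that are not asymptotically linear. The constant $1/800$ is not sharp. The limit $1/2$ in Theorem 2.3 has been proved only for symmetric norms, and it is left open whether it holds for all norms.

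## 5. Proofs

In finite dimensions, coordinates are chosen so that the inner product under consideration is the standard one. For a real random variable, $\|\cdot\|_{L^r}$ denotes its $L^r$ norm. Two reductions are used throughout.

First, only $D$ and the distribution of $s$ matter. If $\psi\in\Psi$, then $E(\psi\mid s)\in\Psi$, and neither the sensitivity nor the covariance is increased. If $\psi$ is a downweighting function, so is $E(\psi\mid s)$.

Second, if $D$ is invertible, the parameter $\theta$ may be replaced by $\beta=D\theta$. This changes neither $\Psi$ nor the class of downweighting functions, and it turns $D$ into the identity.

### 5.1. Proofs of Theorem 2.1

The proofs of (a) and of the upper bound in (c) are valid in any Banach space with an equivalent inner product norm. Normalize so that $|x|\le\|x\|\le\kappa|x|$, where $\kappa=\kappa(W)$.

(a) Let $F$ be the range of $D$. Let $\mathcal E$ be the finite dimensional space of $F$-valued affine functions of $s$, with inner product $E\langle\cdot,\cdot\rangle$, and let $\Pi_{\mathcal E}$ be the orthogonal projection onto it. Let $T\in\mathcal E$ and let $\psi\in\Psi$ be bounded. By the definition of $\omega$,
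$$\langle h_c(T)-\psi,T\rangle\ge[c-\omega\gamma(\psi)]\frac{|T|^2}{\|T\|}\quad\text{a.s. on }\{\|T\|\ge c\}.\tag{5.1}$$

Choose $\psi_0\in\Psi$ with $a=c-\omega\gamma(\psi_0)>0$, and put
$$H(T)=\Pi_{\mathcal E}[h_c(T)-\psi_0].$$
This is a continuous map of $\mathcal E$ into itself. On $\{\|T\|<c\}$ both $T$ and $\psi_0$ are bounded, so (5.1) gives
$$E\langle H(T),T\rangle\ge(a/\kappa)E|T|-C_1$$
with a constant $C_1$ independent of $T$. Since $E|T|$ is a norm on $\mathcal E$, the right side is positive on a large sphere. By the standard consequence of Brouwer's theorem, $H$ has a zero $T$.

Put $\hat\psi=h_c(T)$. The moments $E(\hat\psi-\psi_0)$ and $E(\hat\psi-\psi_0)s_i$ lie in $F$ and are orthogonal to $F$. Hence they vanish, and $\hat\psi\in\Psi$.

Now let $\psi\in\Psi$ and $\gamma(\psi)\le c/\omega$. The moment conditions give $E\langle\hat\psi-\psi,T\rangle=0$. The vector $T-\hat\psi$ is a nonnegative multiple of $T$ and vanishes on $\{\|T\|\le c\}$. Thus $\langle\hat\psi-\psi,T-\hat\psi\rangle\ge0$ by (5.1). It follows that $E\langle\psi-\hat\psi,\hat\psi\rangle\ge0$, which is the asserted inequality.

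(b) Choose $x$ and $y$ with $\|x\|=1$ and $\langle x,y\rangle=\omega|y|^2/\|y\|$. Multiply $y$ by a large positive number, so that $\|y\|>\max(1,\lambda)$ and
$$2(\omega-\lambda)|y|^2/\|y\|>|x|^2.\tag{5.2}$$
Let $s=\pm y$ with probability $q/2$ each. With probability $1-q$, let $s=z$, where $z$ is uniform on $\{\|z\|\le1/2\}$. Take $D=Ess^t$. Then
$$R(\psi)=E|s|^2+E|\psi-s|^2\qquad\text{for all }\psi\in\Psi.$$

Define $\psi^*(\pm y)=\pm x$ and $\psi^*(z)=Az$, where
$$A=I+\frac q{1-q}(y-x)y^t(Ezz^t)^{-1}.$$
Then $\psi^*\in\Psi$. For small $q$ it satisfies $\gamma(\psi^*)=1$ and $E|\psi^*-s|^2=q|y-x|^2+O(q^2)$.

Suppose that, along a sequence $q\to0$, there are downweighting functions $\psi_q=w_q(s)T_q(s)$ with $\gamma(\psi_q)\le\lambda$ and $R(\psi_q)\le R(\psi^*)$. After rescaling and passing to a subsequence, the affine maps $T_q$ converge to an affine map $T\ne0$. Since $E|\psi_q-s|^2=O(q)$, it may also be assumed that $\psi_q(z)\to z$ for almost every $z$. Therefore
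$$T(z)=|T(z)|\,z/|z|$$
for almost every $z$, and by continuity for every nonzero $z$ in the ball.

Letting $z\to0$ along opposite rays gives $T(0)=0$. Every nonzero vector is then an eigenvector of $T$, so $T$ is a positive multiple of the identity. Consequently, all limit points of $\psi_q(\pm y)$ have the form $\pm by$ with $0\le b\le\lambda/\|y\|$. By (5.2),
$$\liminf_{q\to0} q^{-1}E|\psi_q-s|^2\ge|y|^2-\frac{2\lambda|y|^2}{\|y\|}>|y|^2-\frac{2\omega|y|^2}{\|y\|}+|x|^2=|y-x|^2 .$$
This contradicts $R(\psi_q)\le R(\psi^*)$.

(c) Let $P_y$ be the orthogonal projection onto the line through $y$. The map $2P_y-I$ preserves $|\cdot|$, so its norm on $X$ is at most $\kappa$. Hence $\omega\le(\kappa+1)/2$.

Next take $|u|=|v|=1$ with $\|u\|=1$ and $\|v\|=\kappa$. One of the vectors $y=u\pm v$ has $\|y\|\ge\kappa$, and $P_yu=y/2$. Hence $\omega\ge\kappa/2$.

If $\omega=1$, then $\|y\|\cos\alpha\le\|x\|$ for Euclidean unit vectors at angle $\alpha$. Dividing the arc between them into $n$ equal parts gives $\|y\|\cos^n(\alpha/n)\le\|x\|$. Letting $n\to\infty$ shows that $\|\cdot\|$ is constant on the Euclidean sphere. The converse follows from the Cauchy–Schwarz inequality. $\square$

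### 5.2. Theorem 2.2

Three lemmas are needed. The first goes back to Ader (1938); see Grundbacher and Kobos (2024) for all dimensions. Its short proof is included.

**Lemma 5.1.** *Let $d>1$, and choose an inner product with $|x|\le\|x\|\le d|x|$. There are symmetric, finitely valued random vectors $u$ and $v$ with*
$$|u|=|v|=1,\qquad\|u\|=1,\qquad Euu^t=Evv^t=\Gamma,$$
*such that*
$$|\langle x,v\rangle|\le\|x\|/d\qquad\text{for all }x.\tag{5.3}$$
*The largest eigenvalue of $\Gamma$ is at most $1/d$.*

**Lemma 5.2.** *If $\xi_1,\xi_2,\dots$ are independent copies of a bounded nonnegative random variable with mean $\mu>0$, then*
$$E\Big[\big(\sup_j\xi_j/j\big)^{-1}\Big]\le2/\mu .$$

The third lemma is the main step. Given a random vector $v$, put
$$V=\sum_{j\ge1}\frac{g_jv_j+g_j'v_j'}{j},\tag{5.4}$$
where $v_j,v_j'$ are copies of $v$, the variables $g_j,g_j'$ are standard normal, and all are independent. The coefficients $1/j$ are suggested by the series representation of stable laws (LePage et al. 1981). They make rare values of $v$ visible in a typical observation, while keeping the moments of $|V|$ bounded.

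Indeed, let $|v|=1$ and $\Gamma=Evv^t$. Then $\operatorname{Cov}(V)=(\pi^2/3)\Gamma$. Since $V$ is conditionally normal with total variance $\pi^2/3$,
$$E|V|^6\le15(\pi^2/3)^3.\tag{5.5}$$

**Lemma 5.3.** *Suppose that the following conditions hold:*

*(i) $|v|=1$, inequality (5.3) holds for some number $d>0$, and the largest eigenvalue of $\Gamma=Evv^t$ is at most $1/2$;*

*(ii) $s=\varrho x$ and $x=x_0+\varepsilon V$, where $\varepsilon>0$ and $\varrho$, $x_0$, $V$ are independent and square integrable;*

*(iii) $\psi=wT$ is bounded, where $w\ge0$ and $T=Ms+M_0$;*

*(iv) $E\psi=0$ and $\Pi\,E\psi s^t=\Gamma$, where $\Pi$ is the orthogonal projection onto the range of $\Gamma$.*

*Then there is a $\tau>0$ such that*
$$Ew|s|^2\ge\frac1{4\tau}\qquad\text{and}\qquad\sup_{z\in R^m}\Big\|\frac1{\|Mx+z\|}\Big\|_{L^{3/2}}\le\frac5{\varepsilon d\tau}.\tag{5.6}$$

#### 5.2.1. Proofs of Lemma 5.1

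An optimal inner product exists by compactness. Let $K_1$ and $K_d$ be the subsets of its unit sphere on which $\|\cdot\|$ equals $1$ and $d$, respectively.

Suppose that the convex hulls of $\{uu^t:u\in K_1\}$ and $\{vv^t:v\in K_d\}$ are disjoint. Both are compact and consist of matrices of trace one. Hence there is a symmetric matrix $A$ whose quadratic form is negative on $K_1$ and positive on $K_d$. For small $a>0$, the ratio
$$\|x\|\big/(|x|^2+a\,x^tAx)^{1/2}$$
then lies strictly between $1$ and $d$ on the whole sphere. This contradicts the definition of $d$. A common point of the two hulls, together with random signs, provides $u$ and $v$.

For $v\in K_d$, choose $\xi$ with $\langle\xi,v\rangle=d$ and $\langle\xi,x\rangle\le\|x\|$ for all $x$. Then $|\xi|\le d$, which forces $\xi=dv$ and proves (5.3). Finally, with $u$ and $v$ independent, $\operatorname{Tr}\Gamma^2=E\langle u,v\rangle^2\le d^{-2}$. $\square$

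#### 5.2.2. Proofs of Lemma 5.2

For $y\ge1$,
$$P\big(\sup_j\xi_j/j\le\mu/y\big)\le\exp\Big[-\sum_{j\ge1}P(y\xi_1/\mu>j)\Big]\le e^{1-y}.$$
Therefore $E[\mu/\sup_j(\xi_j/j)]\le1+\int_1^\infty e^{1-y}dy=2$. $\square$

#### 5.2.3. Proofs of Lemma 5.3

*Step 1.* Since $w\ge0$, the matrix
$$S=Ew(\Pi T)(\Pi T)^t$$
is positive semidefinite. It is finite because $wT$ is bounded. By condition (iv), $S=\Gamma M^t\Pi$. Thus $\operatorname{Tr}S=\operatorname{Tr}(M\Gamma)$ and $\operatorname{Tr}S^2=\operatorname{Tr}[(M\Gamma)^2]$.

Let $\lambda_1$ be the largest eigenvalue of $S$, and put $\tau=\operatorname{Tr}S-\lambda_1$. Then
$$[\operatorname{Tr}(M\Gamma)]^2-\operatorname{Tr}[(M\Gamma)^2]\ge(\operatorname{Tr}S)^2-\lambda_1\operatorname{Tr}S\ge\tau^2.\tag{5.7}$$

Choose a leading eigenvector of $S$ in the range of $\Gamma$. Let $Q$ be the orthogonal projection onto its orthogonal complement in that range. Then $Ew|QT|^2=\tau$. Since $\operatorname{Tr}\Gamma=1$, conditions (i) and (iv) give
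$$Ew\langle QT,s\rangle=\operatorname{Tr}(Q\Gamma)\ge1/2 .$$
Hence $\tau>0$, and the Cauchy–Schwarz inequality gives the first assertion in (5.6).

*Step 2.* Define
$$\delta(v,v')=\langle Mv,v\rangle\langle Mv',v'\rangle-\langle Mv,v'\rangle\langle Mv',v\rangle .$$
For independent copies $v$ and $v'$, the mean of $\delta$ is the left side of (5.7). Thus $E|\delta|\ge\tau^2$. Put
$$Z=\sup_{j,l}\frac{|\delta(v_j,v_l')|}{jl},\qquad\bar\delta(v)=E\big(|\delta(v,v')|\;\big|\;v\big).$$
Given the sequence $(v_j)$, the variables $\sup_j|\delta(v_j,v_l')|/j$, $l\ge1$, are independent and identically distributed. Their mean is at least $\sup_j\bar\delta(v_j)/j$. Two applications of Lemma 5.2 give
$$E(1/Z)\le2E\Big[\big(\sup_j\bar\delta(v_j)/j\big)^{-1}\Big]\le4/\tau^2 .\tag{5.8}$$

*Step 3.* Since $\delta$ is bounded and $Z>0$ almost surely, the supremum defining $Z$ is attained at a pair $(j,l)$ that depends only on the copies of $v$. Condition on these copies, on $x_0$, and on all normal multipliers except $g_j$ and $g_l'$. Then
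$$\big(\langle Mx+z,v_j\rangle,\ \langle Mx+z,v_l'\rangle\big)$$
is an affine function of $(g_j,g_l')$ whose determinant has absolute value $\varepsilon^2Z$. Its conditional density is therefore at most $(2\pi\varepsilon^2Z)^{-1}$.

If $\|Mx+z\|\le r$, this pair lies in $[-r/d,r/d]^2$ by (5.3). Together with (5.8), this yields
$$P(\|Mx+z\|\le r)\le(r/a)^2,\qquad a=(\pi/8)^{1/2}\varepsilon d\tau .$$
Consequently,
$$E\big(a/\|Mx+z\|\big)^{3/2}\le1+\int_1^\infty y^{-4/3}dy=4 .$$
Since $4^{2/3}(8/\pi)^{1/2}<5$, the second assertion in (5.6) follows. $\square$

#### 5.2.4. Proofs of Theorem 2.2

Take $u$, $v$, and $\Gamma$ from Lemma 5.1. Let $\zeta$ be a symmetric random vector with $\|\zeta\|\le1$ whose support spans the null space of $\Gamma$. Let $u$, $\zeta$, $V$, and $e$ be independent, and put
$$x_0=u+\zeta,\qquad x=x_0+\varepsilon V,\qquad D=Ex_0x_0^t .$$
Then $D$ is positive definite and $\Pi D=\Gamma$. Consider estimation of $\beta=D\theta$ from $Y=x^t\theta+e$. This is the model (2.1) with covariate $D^{-1}x$, and the score for $\theta$ is $s=\varrho x$.

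The function $\psi^*=\chi x_0$ belongs to $\Psi$. It satisfies $\gamma(\psi^*)\le2\sup|\chi|$ and $\operatorname{Cov}(\psi^*)=E\chi^2\,D$. Since $Exx^t\preceq(1+4\varepsilon^2)D$,
$$\mathcal I^{-1}=D\,(E\varrho^2\,Exx^t)^{-1}D\succeq\frac{D}{(1+4\varepsilon^2)E\varrho^2}.$$
This proves the covariance inequality.

Let $\psi=wT$, with $T=Ms+M_0$, be any downweighting function. It may be assumed that $w=0$ where $T=0$. Elsewhere $w\le\gamma(\psi)/\|T\|$. By (5.5) and $|x_0|\le\sqrt2$, the bound $(E|x|^6)^{1/3}\le19$ holds. Conditioning on $\varrho$ and using Lemma 5.3 and Hölder's inequality,
$$\frac1{4\tau}\le Ew|s|^2\le\gamma(\psi)\,E\left[\frac{|\varrho|\,|x|^2}{\|Mx+M_0/\varrho\|};\ \varrho\ne0\right]\le\gamma(\psi)\,E|\varrho|\,\frac{95}{\varepsilon d\tau}.$$
The number $\tau$ cancels, and $\gamma(\psi)\ge\varepsilon d/(380E|\varrho|)$. Comparison with $\gamma(\psi^*)\le2\sup|\chi|$ completes the proof. $\square$

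### 5.3. Proofs of Theorem 2.3

Scale the norm so that its minimum on the standard Euclidean unit sphere is one. Its maximum $\kappa$ on that sphere is at least $d$. Let $u$ and $v$ be independent, uniformly random signed permutations of a minimizer and a maximizer, respectively. Then $Euu^t=Evv^t=I/m$. The argument in Section 5.2.1 shows that (5.3) holds with $\kappa$ in place of $d$.

Let $V$ be as in (5.4), let $G\sim N(0,I/m)$, and let $u,v,G,V$ be independent. For $0<\varepsilon\le1$, consider the model
$$s=u+v+\varepsilon(G+V),\qquad D=I/m .$$
Since $s$ is symmetric, it is distributed as the score of a regression model with double exponential errors. The function $u$ belongs to $\Psi$, so $\gamma^*\le1$.

Fix $\eta<1/2$. It suffices to obtain a contradiction, for sufficiently small $\varepsilon$ depending only on $\eta$, from the following supposition: along a sequence of symmetric norms with $m\to\infty$, there are downweighting functions $\psi=wT$, $T=Ms+M_0$, with $\gamma(\psi)\le\eta\kappa$. All limits below are taken with $\varepsilon$ fixed.

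*Step 1. The weights cannot concentrate.* Apply Lemma 5.3 with $\varrho=1$ and with $\kappa$ in place of $d$. It shows that $T\neq0$ almost surely. Since $w\le\eta\kappa/\|T\|$,
$$\|w\|_{L^{3/2}}\le\frac{5\eta}{\varepsilon\tau}\le\frac{10}\varepsilon\,Ew|s|^2 .$$
The last expectation is finite by Hölder's inequality. After rescaling $w$ and $T$, it may be assumed that
$$Ew|s|^2=1,\qquad\|w\|_{L^{3/2}}\le10/\varepsilon .\tag{5.9}$$

*Step 2. A lower bound for $Ew$.* Expand
$$|s|^2=2+2\langle u,v\rangle+2\varepsilon\langle u+v,G+V\rangle+\varepsilon^2|G+V|^2 .$$
The two inner products have second moments $O(1/m)$ and bounded fourth moments, so they tend to zero in $L^3$. By (5.5), (5.9), and Hölder's inequality,
$$1\le2Ew+C_0\varepsilon+o(1),\tag{5.10}$$
where $C_0$ is an absolute constant. In particular, $Ew\ge1/4$ for small $\varepsilon$ and large $m$.

*Step 3. The matrix $M$ is bounded.* Put
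$$\mu=E(ws)/Ew,\qquad B=Ew(s-\mu)(s-\mu)^t .$$
The moment conditions give $T=M(s-\mu)$ and $M=(mB)^{-1}$. Also $\operatorname{Tr}B\le1$ by (5.9).

For a Euclidean unit vector $a$, the presence of $G$ gives $P(\sqrt m\,|\langle a,s-\mu\rangle|\le r)\le r/\varepsilon$. Hence
$$m\,a^tBa\ge r^2\left[\frac14-\frac{10}\varepsilon\Big(\frac r\varepsilon\Big)^{1/3}\right].$$
A small choice of $r$ shows that the eigenvalues of $M$ are bounded by a constant depending only on $\varepsilon$.

Moreover, $\langle a,s\rangle$ has second moment $O(1/m)$ and bounded fourth moment. It therefore tends to zero in $L^3$, uniformly in $a$. By (5.9), $|\mu|\to0$.

*Step 4. An upper bound for $Ew$.* Write
$$\langle T,v\rangle=\langle Mv,v\rangle+\nu,\qquad\nu=\langle s-v-\mu,Mv\rangle .$$
The vector $s-v$ is centered, is independent of $v$, and has covariance $O(1/m)I$. Thus $E\nu^2\to0$ by Step 3. By (5.9), the event $A=\{w|\nu|\le\varepsilon\}$ has probability tending to one, and $Ew1_{A^c}\to0$.

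Inequality (5.3) gives $w\langle T,v\rangle\le\eta$, so that $w\langle Mv,v\rangle\le\eta+\varepsilon$ on $A$. Since $M$ is positive definite, $\langle Mv,v\rangle\langle M^{-1}v,v\rangle\ge1$. Therefore $w\le(\eta+\varepsilon)\,m\,v^tBv$ on $A$, and
$$Ew\le(\eta+\varepsilon)\operatorname{Tr}B+o(1)\le\eta+\varepsilon+o(1).$$
This contradicts (5.10) if $2\eta+(2+C_0)\varepsilon<1$, and the first assertion is proved.

By John's inequality $d\le\sqrt m$, the condition $d\to\infty$ implies $m\to\infty$. The limit now follows from Corollary 2.1. $\square$

### 5.4. Proofs of Corollary 2.2

If $d(X)<\infty$, the upper bound follows from the proofs of (a) and (c) in Section 5.1.

For the lower bound, let $F$ be a finite dimensional subspace, and consider a model in which $D$ takes values in $F$. Let $\psi=wT$ be an $X$-valued downweighting function. If a continuous linear functional $\xi$ vanishes on $F$, the moment conditions give
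$$Ew\,\xi(T)^2=E\,\xi(\psi)\xi(T)=0 .$$
Since $T$ has finite dimensional range, it follows that $\psi\in F$ almost surely. Applying a linear projection onto $F$ to $T$ shows that $\psi$ is a downweighting function in $F$. Hence $\Lambda(X)\ge\Lambda(F)\ge d(F)/800$.

Finally, $d(X)$ is the supremum of $d(F)$ over the finite dimensional subspaces $F$ (Joichi 1966). $\square$

### 5.5. Proofs of Corollary 3.1

(a) Only $d\ge2$ needs proof. Let $\mu$ be the distribution of the score for $\beta$ in the regression model used for Corollary 2.1. It is centered, has finite second moments, and is not supported by a hyperplane.

By the theorem of Cordero-Erausquin and Klartag (2015), every such $\mu$ is the distribution of $\nabla\Phi(Y)$, where $Y$ has density $f=e^{-\Phi}$. Here $\Phi:R^m\to(-\infty,\infty]$ is convex and lower semicontinuous, and its set of discontinuities has zero $(m-1)$-dimensional Hausdorff measure.

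On almost every line parallel to a coordinate axis, $\sqrt f$ is continuous and log-concave, hence locally absolutely continuous. Its gradient is square integrable because $\mu$ has finite second moments. Thus $\sqrt f\in W^{1,2}(R^m)$, and the location family is differentiable in quadratic mean with score $\nabla\Phi$. The first reduction at the beginning of this section gives the result.

(b) After a linear change of the parameter, $s$ is standard normal. For $\psi\in\Psi$, the function $Ds$ is the projection of $\psi$ onto the linear functions of $s$. By Pisier's inequality (see Pisier 1989, Chapter 2), this projection has norm at most $C_2\log(1+d)$ on the Gaussian space $L^2(X)$, where $C_2$ is an absolute constant. Therefore
$$L=(E\|Ds\|^2)^{1/2}\le C_2\log(1+d)\,\gamma^* .$$

For a symmetric matrix $B$ with $I/2\preceq B\preceq I$, put $w_B=\min(1,7L/\|DB^{-1}s\|)$. The vector $2s$ is distributed as $B^{-1}s$ plus an independent centered normal vector. Jensen's inequality thus gives $E\|DB^{-1}s\|^2\le4L^2$, and so $P(w_B<1)\le4/49$. For a unit vector $a$,
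$$E(1-w_B)(a^ts)^2\le\sqrt3\cdot\frac27<\frac12 .$$

Hence the continuous map $B\mapsto Ew_Bss^t$ sends $\{I/2\preceq B\preceq I\}$ into itself, and it has a fixed point $B$. The function $h_{7L}(DB^{-1}s)$ has mean zero by symmetry, and the fixed point equation shows that it belongs to $\Psi$. Therefore $\gamma^w\le7L$. $\square$

## References

1. O. B. Ader, An affine invariant of convex regions, *Duke Math. J.*, **4** (1938), 291-299.
2. F. Alqallaf, S. Van Aelst, V. J. Yohai and R. H. Zamar, Propagation of outliers in multivariate data, *Ann. Statist.*, **37** (2009), 311-331.
3. D. Cordero-Erausquin and B. Klartag, Moment measures, *J. Funct. Anal.*, **268** (2015), 3834-3866.
4. D. G. de Figueiredo and L. A. Karlovitz, On the radial projection in normed spaces, *Bull. Amer. Math. Soc.*, **73** (1967), 364-368.
5. F. Grundbacher and T. Kobos, On certain extremal Banach–Mazur distances and Ader's characterization of distance ellipsoids, preprint, 2024.
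6. K. Gustafson, The angle of an operator and positive operator products, *Bull. Amer. Math. Soc.*, **74** (1968), 488-492.
7. F. R. Hampel, E. M. Ronchetti, P. J. Rousseeuw and W. A. Stahel, *Robust Statistics: The Approach Based on Influence Functions*, Wiley, New York, 1986.
8. J. T. Joichi, Normed linear spaces equivalent to inner product spaces, *Proc. Amer. Math. Soc.*, **17** (1966), 423-426.
9. V. Klee, Circumspheres and inner products, *Math. Scand.*, **8** (1960), 363-370.
10. M. Kohl, P. Ruckdeschel and H. Rieder, Infinitesimally robust estimation in general smoothly parametrized models, *Stat. Meth. Appl.*, **19** (2010), 333-354.
11. W. S. Krasker, Estimation in linear regression models with disparate data points, *Econometrica*, **48** (1980), 1333-1346.
12. W. S. Krasker and R. E. Welsch, Efficient bounded-influence regression estimation, *J. Amer. Statist. Assoc.*, **77** (1982), 595-604.
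13. S. Kwapień, Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, *Studia Math.*, **44** (1972), 583-595.
14. R. LePage, M. Woodroofe and J. Zinn, Convergence to a stable distribution via order statistics, *Ann. Probab.*, **9** (1981), 624-632.
15. S. Moran, A. Shlimovich and A. Yehudayoff, Intuitive norms are Euclidean, arXiv:2501.02561, 2025.
16. G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, Cambridge, 1989.
17. H. Rieder, *Robust Asymptotic Statistics*, Springer-Verlag, New York, 1994.
18. W. H. Wei, Robust estimation: location-scale and regression problems, *Taiwanese J. Math.*, **17** (2013), 1055-1093.
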